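# Tight Risk Bounds for Decentralized SGD with Data-Dependent Sample Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for decentralized Markov SGD use almost nothing about the sampler, and it has been suggested that they hold for any sampling mechanism. We determine what remains of them when the sampler sees the data. Each of $m$ workers must use each of its $n$ examples exactly once per epoch, and only the order may adapt. For convex Lipschitz losses, we prove upper and lower bounds on the excess risk that match up to logarithmic factors. With $N=mn$ examples, $E$ epochs and the best constant stepsize, the worst-case rate for smooth losses is $N^{-1/2}+E^{-2/3}+(NE)^{-1/4}$. The last term is caused by overfitting. Reaching the statistical rate therefore takes about $N$ epochs for smooth losses, and we show that it takes about $N^2$ for non-smooth ones. The lower bounds hold even if each worker sees only its own data and iterate.

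## 1 Introduction

Generalization bounds for stochastic gradient descent (SGD) are commonly proved by running the method on two neighboring datasets with the same index sequence [Hardt et al., 2016]. P. Wang et al. [2022] noticed that, after averaging over the replaced example, the sampler enters only through the identity $\sum_k\mathbb I_{\{j_t=k\}}=1$. J. Wang et al. [2026] carried this argument over to decentralized Markov SGD. In the remark after their Theorem 1, they conclude that it also covers other mechanisms, including particle filters and Langevin-based samplers.

Such mechanisms look at the data. Replacing one example can change the entire index sequence, so the two runs can no longer share it. A sampler that favors some examples can plainly do harm. The more delicate case is a sampler that gives all examples exactly the same weight and chooses only their order, as in gradient balancing [Lu et al., 2022; Cooper et al., 2023].

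> *How much can decentralized SGD overfit if only the order of the examples depends on the data?*

We answer this question up to logarithmic factors, for both smooth and non-smooth convex losses.

### 1.1 Differences and Technical Challenges

The first-order effect of an order cancels at the end of every epoch. Our lower bound uses the excursions *within* an epoch to write a permanent message into the iterate. With smooth losses, this message can have far fewer than the order of $N$ bits needed in the construction of Feldman [2016]. We therefore write only a checksum of the dataset. A second, stable part of the iterate identifies the dataset approximately, and the checksum corrects the remaining errors.

For the upper bound, stability gives the correct answer only when $E\ge N$. For fewer epochs, we delete a random subset of the data and show that the remaining run has a short description. The deleted examples then serve as a test set.

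### 1.2 Contributions

- **Overfitting by reordering.** Data-dependent orders can exceed the known generalization bounds by polynomial factors (Theorem 1).
- **Tight excess risk.** We give an upper bound for all orders (Theorem 2) and match each of its terms (Theorem 3).
- **Epoch complexity.** We determine the optimally tuned rates (Corollary 1).

| Index sequence | Reference | Smooth | Non-smooth |
|---|---|---|---|
| Independent of the data | J. Wang et al. [2026], upper bound | $\eta^2T/\gamma$ | $\eta\sqrt{T/\gamma}$ |
| Data-dependent orders | Theorems 2–3, tight | $\eta^3T\min\{n^2,T/m\}$ | $\eta\min\{\sqrt{nT},T/\sqrt N\}$ |

*Table 1: Overfitting term in addition to $\eta T/N$, for $L=\beta=1$ and up to logarithms. The smooth entry in the last row applies while it is at most one. ($\eta$: stepsize; $T$: iterations; $\gamma$: spectral gap.)*

## 2 Related Work

**Generalization Analysis of SGD and D-SGD.** Stability bounds are known for smooth and non-smooth losses [Hardt et al., 2016; Bassily et al., 2020], for general batch schedules [Nikolakakis et al., 2023], and for decentralized training [Sun et al., 2021; Le Bars et al., 2024; Zeng and Lei, 2025]. All of them take the indices to be independent of the data. London [2017] allows data-dependent sampling at the price of a divergence from a fixed prior, which is large for deterministic orders.

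**Lower Bounds.** Zhang et al. [2023] show that $1/(\eta T)+\eta T/n$ is tight for centralized smooth problems. For non-smooth losses, Amir et al. [2021], Schliserman et al. [2025] and Vansover-Hager et al. [2025] obtain lower bounds of order $\eta\sqrt T$, building on Feldman [2016]. From this line we take the idea of storing the training set in the iterate and penalizing only unseen examples.

**Example Ordering.** Optimization bounds for arbitrary orders are classical [Nedić and Bertsekas, 2001; Mishchenko et al., 2020] and account for our $E^{-2/3}$ term. Shumailov et al. [2021] show experimentally that reordering can damage neural network training. We know of no earlier tight population risk bound for data-dependent orders.

## 3 Preliminaries

The dataset $S$ consists of $N=mn$ independent draws from $\mathcal D$, and worker $i$ holds $n$ of them. Write $R(\mathbf w)=\mathbb E f(\mathbf w;Z)$ and $R_S(\mathbf w)=\frac1N\sum_{Z\in S}f(\mathbf w;Z)$. The parameter ranges over a Euclidean space of arbitrary finite dimension.

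### 3.1 Decentralized SGD with Adaptive Orders

**Gossip Matrix.** The matrix $P$ is symmetric and stochastic, with spectral gap $\gamma=1-\|P-\frac1m\mathbf 1\mathbf 1^\top\|>0$.

**Update.** We use the consensus-then-gradient rule of J. Wang et al. [2026]. Starting from $\mathbf w_0(i)=0$,
$$\mathbf w_{t+1}(i)=\sum_lP_{il}\mathbf w_t(l)-\eta\nabla f(\mathbf w_t(i);Z_{t,i}).$$
For non-smooth losses, $\nabla f$ is a fixed measurable choice of subgradient. Put $\mathbf w_t=\frac1m\sum_i\mathbf w_t(i)$. The output is $\bar{\mathbf w}=\frac1T\sum_{t=1}^T\mathbf w_t$, and
$$\epsilon_{\rm gen}=\mathbb E[R(\bar{\mathbf w})-R_S(\bar{\mathbf w})],\qquad \epsilon_{\rm excess}=\mathbb E R(\bar{\mathbf w})-\min R .$$

**Definition 1.** Let $T=nE$. An *ordering rule* uses every example exactly once in each epoch of $n$ steps. The orders may depend on all of $S$ and on a random seed. The rule is *local* if a worker's order depends only on its own examples, the epoch number and its own iterate at the start of that epoch.

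In each epoch, a worker thus follows a directed cycle, which is a doubly stochastic chain on its examples.

## 4 Main Results

Throughout, $\Lambda=\log(NT)$ and $\bar E=\min\{E,N\}$. The letters $c,C$ denote positive absolute constants, and $C_0$ is a sufficiently large one.

**Assumption 1.** Each $f(\cdot;Z)$ is convex and $L$-Lipschitz, and $R$ has a minimizer $\mathbf w^*$ with $\|\mathbf w^*\|\le D$. In the *smooth case*, each $f(\cdot;Z)$ is also $\beta$-smooth and $1/T\le\eta\beta\le1/n$. In the *non-smooth case*, $\beta=\infty$ and $\eta>0$ is arbitrary.

**Assumption 2.** $n\ge2$ and $\bar E\ge C_0\Lambda^2m^{3/2}/\gamma$.

**Remark 1.** The condition $\eta\le1/(\beta n)$ is the usual one for permutation-based methods, and Corollary 1 removes the stepsize restrictions. On a fixed network, Assumption 2 requires only polylogarithmically many examples and epochs.

Put $h=\eta n$ and $s=\eta T$. Let $\mu=\beta$ in the smooth case and $\mu=1/h$ in the non-smooth case, so that $\mu h\le1\le\mu s$. Define
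$$\psi(x)=\min\{\beta x^2,Lx\},\qquad \rho=Lh\sqrt{\mu s\bar E/N},\qquad \Gamma=(\mu h)^2\bar E .$$
The quantity $\psi(\rho)$ is the last row of Table 1. Note that $\mu\rho^2=\Gamma L^2s/N$.

### 4.1 Generalization Lower Bound

**Theorem 1 (Overfitting by Reordering).** Suppose that Assumption 2 holds and $\Gamma\ge C_0\Lambda^2$. For every stepsize allowed by Assumption 1, there are a problem satisfying that assumption with $\mathbf w^*=0$ and a local ordering rule such that
$$\min\{\epsilon_{\rm gen},\epsilon_{\rm excess}\}\ \ge\ c\,\psi\big(\rho/\sqrt\Lambda\big).$$

**Remark 2.** Fix the network and take $L=\beta=1$, $\eta=1/n$ and $E=\lceil\sqrt N\rceil$. Theorem 2 of J. Wang et al. [2026] gives $\epsilon_{\rm gen}=O(N^{-1/2})$ for data-independent indices. Theorem 1 gives $\epsilon_{\rm gen}=\Omega(1/\log N)$. Their stability bounds therefore do not extend to samplers that see the data, even when every example is used equally often.

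### 4.2 Excess Risk Analysis

**Theorem 2 (Upper Bound).** Under Assumptions 1–2, every ordering rule satisfies
$$\epsilon_{\rm excess}\le C\frac{D^2}{s}+C\Lambda^4\Big(\frac{L^2s}{N}+\mu h^2L^2+\psi(\rho)\Big).$$

**Theorem 3 (Matching Lower Bound).** Under Assumptions 1–2, some problem and some local ordering rule satisfy
$$\epsilon_{\rm excess}\ge c\Big(\min\Big\{\frac{D^2}{s},LD\Big\}+\frac{L^2s}{N}+\mu h^2L^2+\frac{\psi(\rho)}{\Lambda^2}\Big).$$

We next optimize the stepsize.

**Corollary 1 (Optimal Tuning).** Let $L=D=1$ and suppose that Assumption 2 holds. Up to powers of $\Lambda$, the infimum over all $\eta>0$ of the worst-case excess risk is:

- (Smooth Case, $\beta=1$) $\quad N^{-1/2}+E^{-2/3}+(NE)^{-1/4}$;
- (Non-smooth Case) $\quad N^{-1/2}+E^{-1/2}+\max\{N,E\}^{-1/4}$.

**Remark 3.** In the smooth case, the optimization error falls to $N^{-1/2}$ after $N^{3/4}$ epochs. Overfitting dominates for $N^{3/5}\le E\le N$ and raises the requirement to $\tilde\Theta(N)$ epochs. In the non-smooth case, the risk stalls at $N^{-1/4}$ for $\sqrt N\le E\le N$, and $\tilde\Theta(N^2)$ epochs are needed. By comparison, a single machine with a fixed order attains $N^{-1/2}$ in one epoch.

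## 5 Conclusion

Equal visit counts do not preserve the generalization guarantees of decentralized Markov SGD, and we have identified the rates that replace them. The results concern constant stepsizes and unconstrained parameters, and they leave logarithmic gaps. The hard instances depend on $(\eta,T)$ and have exponential dimension. They do not show that any particular practical ordering rule overfits. The tight rate for a single data-dependent order, repeated in every epoch, remains open.

# Appendix

## A Technical Tools

**Lemma 1.** Let $F$ be convex and $\mathbf g=\nabla F(\mathbf w+\boldsymbol\delta)-\nabla F(\mathbf w'+\boldsymbol\delta')$. Then $\|\mathbf w-\mathbf w'-\eta\mathbf g\|^2-\|\mathbf w-\mathbf w'\|^2$ is at most

- $\eta\beta\|\boldsymbol\delta-\boldsymbol\delta'\|^2$, if $F$ is $\beta$-smooth and $\eta\beta\le1$;
- $4\eta L\|\boldsymbol\delta-\boldsymbol\delta'\|+4\eta^2L^2$, if $F$ is $L$-Lipschitz.

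*Proof.* The difference equals
$$-2\eta\langle\mathbf g,\mathbf w+\boldsymbol\delta-\mathbf w'-\boldsymbol\delta'\rangle+2\eta\langle\mathbf g,\boldsymbol\delta-\boldsymbol\delta'\rangle+\eta^2\|\mathbf g\|^2.$$
The first inner product is nonnegative, which gives the second bound. Under smoothness it is at least $\|\mathbf g\|^2/\beta$, and maximizing over $\|\mathbf g\|$ gives the first. ∎

By convexity of the squared norm, Lemma 1 also applies to an average of such steps.

**Lemma 2.** $\frac1m\sum_i\|\mathbf w_t(i)-\mathbf w_t\|^2\le(\eta L/\gamma)^2$.

*Proof.* Each step contracts the root mean square disagreement by $1-\gamma$ and adds at most $\eta L$. ∎

For $x\ge0$, let $\mathrm{hub}_{\kappa,G}(x)$ equal $\kappa x^2/2$ if $x\le G/\kappa$, and $Gx-G^2/(2\kappa)$ otherwise. It is at least $\frac12\min\{\kappa x^2,Gx\}$. For a closed convex set $\mathcal C$, the function $\mathrm{hub}_{\kappa,G}(\mathrm{dist}(\cdot,\mathcal C))$ is the Moreau envelope of $G\,\mathrm{dist}(\cdot,\mathcal C)$. It is therefore convex, $G$-Lipschitz and $\kappa$-smooth, with zero gradient on $\mathcal C$. When $\kappa=\infty$, we choose the zero subgradient on $\mathcal C$.

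## B Generalization Lower Bound (Proof of Theorem 1)

The parameter is $\mathbf w=(\mathbf o,\mathbf u,\mathbf v,\boldsymbol\xi)$. The block $\mathbf o$ reveals the training labels to every worker. The block $\mathbf u$ oscillates and writes a checksum into $\mathbf v$. The block $\boldsymbol\xi=(\mathbf x,\mathbf y,y_0)$ identifies the label set approximately.

### B.1 Construction

Put $\ell=L/10$, $\mu_1=\mu/100$, $\mu_2=\mu/10^4$, and
$$k=\lceil N/\bar E\rceil,\qquad M=\lceil2/(\mu h)\rceil,\qquad K=\lfloor E/M\rfloor .$$
Then $2\le\mu hM\le3$, and $K\asymp\mu s\ge\Gamma$ is large. Divide the run into *phases* $0,\dots,K-1$ of $M$ epochs each. Any remaining epochs form phase $K$.

**Checksums.** We use the characteristic polynomials of Minsky et al. [2003]. Take a prime $Q\in[(NT)^5,2(NT)^5]$, put $U=\lfloor Q/2\rfloor$, and call $[U]\subset\mathbb F_Q$ the set of labels. Fix distinct points $\alpha_{j,p}\in\mathbb F_Q\setminus[U]$ for $j\in[k]$ and $1\le p<K$. For a set $\Sigma$ of $N$ labels, let
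$$g_{j,p}(\Sigma)=\prod_{a\in\Sigma}(\alpha_{j,p}-a),\qquad g_{j,0}=g_{j,K}=0 .$$
Write $\Delta=|\Sigma\setminus\Sigma'|$. If $\Sigma\ne\Sigma'$, cancelling common factors leaves two distinct monic polynomials of degree $\Delta$. Hence
$$\#\{(j,p):1\le p<K,\ g_{j,p}(\Sigma)=g_{j,p}(\Sigma')\}<\Delta. \tag{1}$$

**Memory.** By Hoeffding's inequality and a union bound, for some $d\asymp\Lambda$ there are vectors $\boldsymbol\sigma_{p,g}\in\{\pm1\}^d$, indexed by $0\le p\le K$ and $g\in\mathbb F_Q$, whose pairwise inner products are at most $d/8$ in absolute value. Put
$$\nu=\frac n{kd},\qquad J=\lfloor0.2495\,\nu\rfloor,\qquad A=\eta\ell J,\qquad \bar A=A\sqrt d,\qquad V=\mu_2hM\bar A .$$
Assumption 2 gives $\nu\ge cC_0\Lambda\sqrt m/\gamma$. Also $A\asymp hL/(kd)$ and $V\sqrt{kK}\asymp\rho/\sqrt\Lambda$.

Let $\mathbf u=(\mathbf u^1,\dots,\mathbf u^k)\in(\mathbb R^d)^k$, and let $\mathcal P$ be the polyhedron
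$$\langle\boldsymbol\sigma_{p,g},\mathbf u^j\rangle/\sqrt d-v_{j,p,g}\le\bar A/2\qquad\text{for all }j,p,g .$$

**Approximate identification.** Let $\Delta_0=kK/2000\ge cN\mu h$. The Gaussian kernel on indicator vectors is positive semidefinite, so there are unit vectors $\boldsymbol\phi_\Sigma$ with $\langle\boldsymbol\phi_\Sigma,\boldsymbol\phi_{\Sigma'}\rangle=\exp(-\Delta/\Delta_0)$. Put
$$\mathbf b_\Sigma=\frac\ell N\sum_{a\in\Sigma}(\mathbf e_a-\mathbf 1/U),\qquad\theta=c_1\rho/s .$$
We have $\|\mathbf b_\Sigma\|^2=\ell^2(1/N-1/U)$ and $\theta^2\le c_1^2L^2\mu h/N$. For a small absolute constant $c_1$, therefore,
$$\theta^2\le\frac{\ell^2\Delta_0}{4N^2},\qquad \theta^2\le\frac{\|\mathbf b_\Sigma\|^2}8. \tag{2}$$
Define
$$\mathbf q_\Sigma=(\mathbf b_\Sigma/2,-\theta\boldsymbol\phi_\Sigma,-\theta),\qquad \mathbf n_\Sigma=(\mathbf b_\Sigma/2,\theta\boldsymbol\phi_\Sigma,\theta).$$
Let $\mathcal Q$ be the convex hull of $0$ and all the $\mathbf q_\Sigma$, and set
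$$\Psi(\boldsymbol\xi)=\max_{\mathbf q\in\mathcal Q}\big\{\langle\mathbf q,\boldsymbol\xi\rangle-\|\mathbf q\|^2/(2\mu_1)\big\}.$$
This function is convex, nonnegative and $\mu_1$-smooth. Its gradient is the projection of $\mu_1\boldsymbol\xi$ onto $\mathcal Q$, which has norm at most $\ell/\sqrt N$.

**Tests.** For each set $\Sigma'$ of $N$ labels, define the linear functions
$$\Theta_{\Sigma'}(\mathbf w)=\frac1{kKV}\sum_{j=1}^k\sum_{p=1}^{K-1}v_{j,p,g_{j,p}(\Sigma')},\qquad \Phi_{\Sigma'}(\mathbf w)=\Theta_{\Sigma'}(\mathbf w)+\frac{4(\langle\boldsymbol\phi_{\Sigma'},\mathbf y\rangle-y_0)}{s\theta}.$$
Then $\|\nabla\Phi_{\Sigma'}\|\le C\sqrt\Lambda/\rho$. For a label $a$, let
$$\mathcal C_a=\{\mathbf w:\Phi_{\Sigma'}(\mathbf w)\le0.0011\text{ for all }\Sigma'\not\ni a\}.$$

**Loss.** An example is $Z=(a,\iota,\varsigma)$, uniform on $[U]\times([k]\times[d])\times\{\pm1\}$. Its *type* is $(\iota,\varsigma)$. Set
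$$\begin{aligned}f(\mathbf w;Z)={}&-\ell\varsigma(o_a+u_\iota)-\ell\langle\mathbf e_a-\mathbf 1/U,\mathbf x\rangle+\Psi(\boldsymbol\xi)+\mathrm{hub}_{\mu_1,\ell}(\|\mathbf u\|)\\&+\mathrm{hub}_{2\mu_2,\ell}\big(\mathrm{dist}((\mathbf u,\mathbf v),\mathcal P)\big)+\mathrm{hub}_{\beta/2,L/2}\big(\mathrm{dist}(\mathbf w,\mathcal C_a)\big).\end{aligned}$$
This loss is convex and $L$-Lipschitz, and it is $\beta$-smooth in the smooth case. The linear terms have mean zero. The other terms are nonnegative and vanish at $0$, so $\mathbf w^*=0$. We call the last term the *penalty*.

**Good event.** Let $\mathbf z=\frac\ell N\sum_{Z\in S}\varsigma\mathbf e_\iota$. Consider the event that

1. the training labels are distinct, forming a set $\Sigma$;
2. each worker has between $2J$ and $2.01J$ examples of each type;
3. $\|\mathbf z\|_\infty\le0.01\mu_1A$.

This event has probability at least $1-(NT)^{-2}$. The first condition follows from a union bound. The second follows from Chernoff's inequality, as each count has mean $\nu/2$. For the third, Bernstein's inequality gives $\|\mathbf z\|_\infty\le C\ell\sqrt{\Lambda/(Nkd)}$, which suffices because $(\mu h)^2N/k\ge\Gamma/2\ge C_0\Lambda^2/2$.

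**Ordering rule.** In phase $p$, let $\boldsymbol\sigma\in\{\pm1\}^{kd}$ have blocks $\boldsymbol\sigma^j=\boldsymbol\sigma_{p,g_{j,p}(\Sigma)}$. A *positive round* uses one example of type $(\iota,\sigma_\iota)$ for each $\iota$ in turn. A *negative round* uses the opposite signs. In each epoch, every worker performs $J$ positive rounds, $2J$ negative rounds and $J$ positive rounds, and then uses its remaining examples.

This rule is local. Phase $0$ lasts at least two epochs and does not use $\Sigma$. Each coordinate $o_a$ receives increments of one sign, and all entries of $P^n$ are positive because $(1-\gamma)^n<1/m$. After two epochs, every worker can therefore read $\Sigma$ as the support of its copy of $\mathbf o$. Whenever these instructions cannot be followed, a worker uses an arbitrary order.

### B.2 Analysis

We work on the good event. In Steps 1–3 we analyze the run with the penalty omitted. Step 4 shows that this is the actual run.

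**Step 1: the oscillation.** Let $\boldsymbol\sigma_t$ be the sign vector in use at time $t$. Let $\omega_t$ be $\eta\ell$ times the number of completed positive rounds minus completed negative rounds in the current epoch. Then $|\omega_t|\le A$, and $\omega_t$ sums to zero over each epoch. Moreover, $\omega_t\ge3A/4$ during at least $n/9$ steps of each epoch. We prove by induction that
$$\|\mathbf u_t(i)-\omega_t\boldsymbol\sigma_t\|_\infty\le A/8,\qquad\mathbf v_t(i)\ge0. \tag{3}$$

First we compute the gradient at a point satisfying (3). In block $j$, call the constraint of $\mathcal P$ with vector $\boldsymbol\sigma_t^j$ *active*. Every other constraint has left side at most $\bar A/4$. The active one is violated by some $\pi^j\in[0,5\bar A/8]$. Projecting onto it moves $\mathbf u^j$ by $\pi^j/2$ along $-\boldsymbol\sigma_t^j/\sqrt d$, and this keeps all other constraints satisfied. These blockwise projections thus give the projection onto $\mathcal P$.

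Both remaining Huber terms are in their quadratic range, since $\mu A\sqrt{kd}\le\ell$. The term involving $\mathcal P$ therefore adds $\eta\mu_2\pi^j\ge0$ to the active coordinate of $\mathbf v$ and nothing to the others. Its gradient in each coordinate of $\mathbf u$ has magnitude at most $\mu_2A$.

Now assume (3) before time $t$. Let $X_t$ be the total displacement of the average $\mathbf u$ caused by the linear terms. Then
$$X_t=\eta t\,\mathbf z+\omega_t\boldsymbol\sigma_t+\mathbf r_t,\qquad\|\mathbf r_t\|_\infty\le0.03A .$$
Indeed, each complete epoch contributes $h\mathbf z$. Within the current epoch, the unfinished round, the remaining examples and the fraction of $h\mathbf z$ each contribute at most $0.01A$ to $\mathbf r_t$.

Put $\kappa=\eta\mu_1\le1/(100n)$. For a sequence with $Y_0=0$, define
$$\mathcal F[Y]_t=\sum_{t'<t}(1-\kappa)^{t-1-t'}(Y_{t'+1}-Y_{t'})=Y_t-\kappa\sum_{t'<t}(1-\kappa)^{t-1-t'}Y_{t'} .$$
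This linear map has norm at most $2$ in the supremum norm. The average $\mathbf u_t$ differs from $\mathcal F[X]_t$ by at most $\mu_2A/\mu_1=0.01A$ per coordinate. The three parts of $X$ contribute as follows:

- $\eta t\,\mathbf z$ contributes at most $\|\mathbf z\|_\infty/\mu_1\le0.01A$.
- $\mathbf r$ contributes at most $0.06A$.
- For $Y_t=\omega_t\boldsymbol\sigma_t$, the difference $\mathcal F[Y]-Y$ is $-\kappa\mathcal F$ applied to the partial sums of $Y$. These are bounded by $nA$, so the difference is at most $0.02A$.

Thus $\|\mathbf u_t-\omega_t\boldsymbol\sigma_t\|_\infty\le0.1A$. By Lemma 2, each worker is within $\eta L\sqrt m/\gamma\le0.02A$ of the average. This proves (3).

**Step 2: the checksum is stored.** Only the coordinates $v_{j,p,g_{j,p}(\Sigma)}$ ever become nonzero. Each receives increments only during phase $p$, of size at most $\eta\mu_2\bar A$ per step. Gossip does not increase the maximum over workers, so its value is always at most $V\le3\cdot10^{-4}\bar A$.

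Whenever $\omega_t\ge3A/4$, the violation at every worker is at least $\bar A/8-V\ge\bar A/9$. Gossip does not decrease the minimum over workers. Hence, from the end of a complete phase $p$ onward,
$$V/81\le v_{j,p,g_{j,p}(\Sigma)}\le V\quad\text{at every worker.}$$

At most $t/(nM)$ phases with $p\ge1$ begin before time $t$, and $MK\ge E/2$. Together with (1), this gives
$$\Theta_{\Sigma'}(\mathbf w_t(i))\le\min\{2t/T,\ \Delta/(kK)\}\qquad(\Sigma'\ne\Sigma). \tag{4}$$
At least $0.45K$ phases with $p\ge1$ end by time $T/2$, so
$$\Theta_\Sigma(\bar{\mathbf w})\ge0.45/162>0.0025. \tag{5}$$

**Step 3: the label set is approximately identified.** By (2),
$$\langle\mathbf n_\Sigma,\mathbf q_{\Sigma'}-\mathbf q_\Sigma\rangle=-\frac{\ell^2\Delta}{4N^2}+\theta^2(1-e^{-\Delta/\Delta_0})\le0,\qquad\langle\mathbf n_\Sigma,-\mathbf q_\Sigma\rangle\le0 .$$
So $\mathbf n_\Sigma$ is normal to $\mathcal Q$ at $\mathbf q_\Sigma$. It follows that $\eta t\,\mathbf n_\Sigma+\mathbf q_\Sigma/\mu_1$ is an exact gradient descent path for $F(\boldsymbol\xi)=\Psi(\boldsymbol\xi)-\langle\mathbf b_\Sigma,\mathbf x\rangle$.

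The linear terms displace the average $\boldsymbol\xi$ by $\eta t(\mathbf b_\Sigma,0,0)+O_t$. Each label is used once per epoch, so $\|O_t\|\le h\ell/\sqrt N$. The sequence $\boldsymbol\xi_t-O_t$ thus takes averaged gradient steps on $F$, with gradients evaluated within distance
$$\delta=h\ell/\sqrt N+\eta L\sqrt m/\gamma$$
of the current point. Lemma 1 gives
$$\|\boldsymbol\xi_t(i)-\eta t\,\mathbf n_\Sigma\|\le\frac{2\ell}{\mu_1\sqrt N}+(1+\sqrt{\mu s})\delta\le C\rho\Big(\frac1{\sqrt{\Gamma\mu s}}+\frac1{\sqrt{\bar E}}+\frac{m^{3/2}}{\gamma\bar E}\Big).$$
For large $C_0$, this is at most $10^{-4}s\theta$. Consequently, for every $\Sigma'$,
$$\Big|(\Phi_{\Sigma'}-\Theta_{\Sigma'})(\mathbf w_t(i))+\frac{4t}T(1-e^{-\Delta/\Delta_0})\Big|\le0.0006. \tag{6}$$

**Step 4: only unseen examples are penalized.** Let $\Sigma'\ne\Sigma$. If $\Delta\le\Delta_0$, then (4) and (6) give
$$\Phi_{\Sigma'}(\mathbf w_t(i))\le0.0005+0.0006.$$
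If $\Delta>\Delta_0$, they give
$$\Phi_{\Sigma'}(\mathbf w_t(i))\le2t/T-4(1-e^{-1})t/T+0.0006\le0.0006.$$
Every local iterate therefore lies in $\mathcal C_a$ for every training label $a$. The penalty never contributes a gradient, so the run analyzed above is the actual run. By convexity of $\mathcal C_a$, the training penalty at $\bar{\mathbf w}$ is zero.

In contrast, (5) and (6) give $\Phi_\Sigma(\bar{\mathbf w})\ge0.0019$. Put $\varrho=\rho/\sqrt\Lambda$. For every $a\notin\Sigma$ we obtain $\mathrm{dist}(\bar{\mathbf w},\mathcal C_a)\ge c\varrho$. The population penalty is thus at least $c\psi(\varrho)$, which proves the bound on $\epsilon_{\rm excess}$.

**Step 5: the generalization error.** Besides the penalty, only the three linear terms contribute to $R-R_S$.

- The contribution of $\mathbf o$ is nonnegative, because $\bar o_a$ has the sign of the example with label $a$.
- The contribution of $\mathbf x$ is $\langle\mathbf b_\Sigma,\bar{\mathbf x}\rangle\ge\frac s4\|\mathbf b_\Sigma\|^2-10^{-4}s\theta\|\mathbf b_\Sigma\|\ge0$.
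- The contribution of $\mathbf u$ has magnitude $|\langle\mathbf z,\bar{\mathbf u}\rangle|\le\mu kdA^2\le C\varrho^2/s\le C\psi(\varrho)/\sqrt{\mu s}$. This is negligible because $\mu s\ge\Gamma$.

Off the good event, $|R-R_S|(\bar{\mathbf w})\le2L\|\bar{\mathbf w}\|\le2L^2s$. This costs at most $2L^2s/(NT)^2$ in expectation, whereas $\psi(\varrho)\ge L^2s/(NT)$. Hence $\epsilon_{\rm gen}\ge c\psi(\varrho)$. ∎

## C Excess Risk Upper Bound (Proof of Theorem 2)

Condition on the seed of the ordering rule. In this section, write
$$\mathbf x_e=\mathbf w_{ne},\quad\bar{\mathbf x}=\frac1E\sum_{e=1}^E\mathbf x_e,\quad r=Lh\sqrt{\mu s},\quad\epsilon=\frac{Ls}N,\quad\rho_*=\rho+\epsilon+hL .$$
Then $\|\bar{\mathbf w}-\bar{\mathbf x}\|\le hL$. If $\mathbf y_Z$ is the point at which example $Z$ is used in epoch $e$, then
$$\mathbf x_{e+1}=\mathbf x_e-\frac hN\sum_{Z\in S}\nabla f(\mathbf y_Z;Z). \tag{7}$$
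By Lemma 2 and $n\gamma\ge1$, the root mean square distance from $\mathbf y_Z$ to either $\mathbf x_e$ or $\mathbf x_{e+1}$ is at most $2hL$.

Subdifferentials commute with expectations of convex Lipschitz losses [Bertsekas, 1973]. We can therefore choose $\mathbf g_Z\in\partial f(\mathbf w^*;Z)$ with $\mathbb E\mathbf g_Z=0$. Define
$$B(\mathbf w;Z)=f(\mathbf w;Z)-f(\mathbf w^*;Z)-\langle\mathbf g_Z,\mathbf w-\mathbf w^*\rangle\ge0 .$$
Its population mean is $R(\mathbf w)-R(\mathbf w^*)$. Let $B_S$ and $\mathbf g_S$ denote empirical means.

### C.1 Optimization Error and Stability

**Lemma 3.** $\mathbb EB_S(\bar{\mathbf x})\le D^2/s+8\mu h^2L^2+2L\epsilon$.

*Proof.* Convexity, together with smoothness or Lipschitz continuity, gives
$$\frac1N\sum_Z\langle\nabla f(\mathbf y_Z;Z),\mathbf x_{e+1}-\mathbf w^*\rangle\ge R_S(\mathbf x_{e+1})-R_S(\mathbf w^*)-4\mu h^2L^2 .$$
Let $a_e=\|\mathbf x_e-\mathbf w^*\|$ and $a=\max_ea_e$. By (7),
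$$a_{e+1}^2+2hB_S(\mathbf x_{e+1})\le a_e^2+2h\|\mathbf g_S\|a+8\mu h^3L^2 .$$
Summing shows that both $a^2$ and $2sB_S(\bar{\mathbf x})$ are at most $H=D^2+8r^2+2s\|\mathbf g_S\|a$. Since $2s\|\mathbf g_S\|a\le2s^2\|\mathbf g_S\|^2+H/2$, we get $H\le2D^2+16r^2+4s^2\|\mathbf g_S\|^2$. Finally, $\mathbb E\|\mathbf g_S\|^2\le L^2/N$. ∎

**Lemma 4.** Replacing one example changes $\bar{\mathbf x}$ by at most $5(r+\epsilon)$, however the orders change.

*Proof.* Let $d_e$ be the distance between the two runs after $e$ epochs. Apply Lemma 1 to (7) with stepsize $h$, and bound the replaced gradient separately:
$$d_{e+1}\le\sqrt{d_e^2+20\mu h^3L^2}+2hL/N .$$
Induction gives $d_e\le\sqrt{20e\mu h^3L^2}+2ehL/N$. ∎

### C.2 Compression

The next lemma combines Maurey's sampling argument [Pisier, 1981] with randomized multilevel estimation [Rhee and Glynn, 2015].

**Lemma 5.** Let $E\le N$, $1\le n'\le N/2$, $b>0$ and $W=\mu hsL$. Fix $S$, and let $I$ be a uniformly random set of $n'$ example indices. There is a random list with expected length at most $C\Lambda b$, and $O(\Lambda)$ bits per entry, with the following property. The list and the examples outside $I$ determine a point $\hat{\mathbf x}$ such that
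$$\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2\le C\big(\rho_*^2+\epsilon^2n'+\Lambda W^2/b\big).$$

*Proof.* Assumption 2 gives $1/(n\gamma)\le E/N\le1$, so $r^2/(n\gamma)\le\rho^2$.

**Step 1: deleting $I$.** Give example $Z$ the weight $a_Z=0$ if its index is in $I$, and $a_Z=N/(N-n')\le2$ otherwise. Keep the original orders and define a centralized run from $0$ by
$$\mathbf w^I_{t+1}=\mathbf w^I_t-\frac\eta m\sum_ia_{Z_{t,i}}\nabla f(\mathbf w^I_t;Z_{t,i}). \tag{8}$$
Within epoch $e$, let
$$\mathbf p_t=\frac\eta m\sum_{ne\le t'<t}\sum_i(1-a_{Z_{t',i}})\nabla f(\mathbf w_{t'}(i);Z_{t',i}).$$
The gradients here do not depend on $I$, and each example occurs at most once. The weights have mean one, and their covariance matrix has norm at most $4n'/N$. Therefore
$$(\mathbb E\|\mathbf p_t\|^2)^{1/2}\le\varpi:=2\epsilon\sqrt{n'}/E.$$

The sequence $\mathbf w_t+\mathbf p_t$ follows (8) with gradients evaluated at $\mathbf w_t(i)$. Apply Lemma 1 to the losses $a_Zf$, noting that $2\eta\beta\le1$ in the smooth case. For $d_e^2=\mathbb E\|\mathbf w^I_{ne}-\mathbf x_e\|^2$, we obtain $d_{e+1}\le\sqrt{d_e^2+\zeta}+\varpi$, where
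$$\zeta=\begin{cases}2\beta h(\eta L/\gamma+\varpi)^2&\text{(smooth)},\\ 8hL(\eta L/\gamma+\varpi)+16h\eta L^2&\text{(non-smooth)}.\end{cases}$$
In both cases, $d_e\le\sqrt{E\zeta}+E\varpi\le C(\rho_*+\epsilon\sqrt{n'})$.

It remains to approximate each $\mathbf w^I_{ne}$ and take $\hat{\mathbf x}$ to be the average of the approximations. To *thin* a sum at rate $\pi$ means to keep each term independently with probability $\pi$ and divide it by $\pi$.

**Step 2: non-smooth case.** Thin the sums in (8) at rate $\min\{1,b/(mT)\}$. List the times and indices of the retained terms, of which there are at most $b$ in expectation. Each step adds variance at most $4\eta^2L^2T/b$. By Lemma 1, the squared error is at most $4W^2/b+16\eta^2L^2T\le4W^2/b+16\rho^2$ in expectation.

**Step 3: smooth case.** Start epoch $e$ of (8) from an arbitrary point $\mathbf x$, and let $\mathbf y_t$ be the resulting path. Its endpoint is
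$$\mathcal T_e(\mathbf x)=\mathbf x-h\nabla R_{S\setminus I}(\mathbf x)-G,\qquad G=\frac hN\sum_{t,i}a_{Z_{t,i}}\big[\nabla f(\mathbf y_t;Z_{t,i})-\nabla f(\mathbf x;Z_{t,i})\big].$$
The map $\mathcal T_e$ is nonexpansive, only $G$ depends on the order, and $\|G\|\le4\beta h^2L$.

For $0\le l\le l^*=\lceil\log_2N\rceil$, thin the epoch at rate $\pi_l=\min\{1,2^l/N\}$. Nonexpansiveness and conditional unbiasedness show that the thinned path satisfies
$$\mathbb E\|\hat{\mathbf y}_t-\mathbf y_t\|^2\le4h^2L^22^{-l}.$$
Define $G_l$ by substituting $\hat{\mathbf y}_t$ into the sum for $G$ and thinning that sum independently at rate $\pi_l$. By smoothness, the substitution and the second thinning each cost at most $C(\beta h^2L)^22^{-l}$ in mean square. Also $G_{l^*}=G$. With $G_{-1}=0$, it follows that
$$\mathbb E\|G_l-G_{l-1}\|^2\le C(\beta h^2L)^22^{-l}.$$

Take independent Bernoulli variables $\chi_l$ with means $p_l=\min\{1,b2^{-l}/E\}$, and set
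$$\hat G=\sum_{l=0}^{l^*}\frac{\chi_l}{p_l}(G_l-G_{l-1}).$$
Conditionally on all the $G_l$, its mean is exactly $G$. Hence
$$\mathbb E\|\hat G-G\|^2=\sum_l(p_l^{-1}-1)\,\mathbb E\|G_l-G_{l-1}\|^2\le C\Lambda(\beta h^2L)^2E/b .$$

Run the epochs with $\hat G$ in place of $G$, using fresh randomness each time. Since the maps $\mathcal T_e$ are nonexpansive, the mean squared error is at most the sum of these variances, which is $C\Lambda W^2/b$.

To reproduce this run, list the retained terms outside $I$ that are used by levels with $\chi_l=1$. Each entry records a time, an example index, a level, and which of that level's four thinnings it belongs to. No other information about the orders is needed. The expected number of entries is at most $CE\sum_lp_l2^l\le C\Lambda b$. ∎

### C.3 From Compression to Population Risk

We convert compression into a margin bound, as in Arora et al. [2018], and then integrate over the margin.

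**Lemma 6.** Let $\varphi(\mathbf w;Z)\ge0$ be 1-Lipschitz in $\mathbf w$, and let $Z'$ be a fresh example. For $q\in\{1,2\}$,
$$\mathbb E\,\varphi(\bar{\mathbf x};Z')^q\le36\,\mathbb E\frac1N\sum_{Z\in S}\varphi(\bar{\mathbf x};Z)^q+C\Lambda^4\rho_*^q .$$

*Proof.* Let $p(\mathbf w,\lambda)=\Pr\{\varphi(\mathbf w;Z')>\lambda\}$. Let $p_S$ and $p_I$ be the corresponding empirical frequencies. If $\lambda\ge3(r+\epsilon)$, exchanging $Z'$ with a training example and using Lemma 4 gives
$$\mathbb Ep(\bar{\mathbf x},3\lambda)\le\mathbb Ep_S(\bar{\mathbf x},\lambda). \tag{9}$$

Next let $C_1\rho_*\le\lambda<3(r+\epsilon)$, where $C_1$ is a large constant. This range is empty if $E\ge N$, so assume $E<N$. Then
$$W\epsilon=\rho^2,\qquad W^2/N\le\rho^2,\qquad r^2/N\le\rho^2. \tag{10}$$
Apply Lemma 5 with
$$n'=\big\lfloor\min\{N/2,(\lambda/(C_1\epsilon))^2\}\big\rfloor\ge1,\qquad b=C_1\Lambda W^2/\lambda^2.$$
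The mean squared error is at most $\lambda^2/4$.

Let $\mathcal H_I$ be the set of points decoded from lists with at most $4C\Lambda b$ entries, with $C$ as in Lemma 5. It depends only on the examples outside $I$, and $\log|\mathcal H_I|=O(\Lambda^2b)$. By Markov's inequality, for every $S$, with probability at least $1/2$ over $I$ this set contains a point within $\lambda$ of $\bar{\mathbf x}$. For such $I$,
$$p(\bar{\mathbf x},3\lambda)\le2p_I(\bar{\mathbf x},\lambda)+\Xi_I,\qquad\Xi_I=\max_{\mathbf w\in\mathcal H_I}\big(p(\mathbf w,2\lambda)-2p_I(\mathbf w,2\lambda)\big)_+ .$$

A Bernoulli variable $X$ with mean $p$ satisfies $\mathbb E\exp(p/2-X)\le1$. The examples in $I$ are independent of $\mathcal H_I$, so a union bound gives $\mathbb E\,\Xi_I\le2(1+\log|\mathcal H_I|)/n'$.

The quantity $p(\bar{\mathbf x},3\lambda)$ does not depend on $I$, and $p_I(\bar{\mathbf x},\lambda)$ averages to $p_S(\bar{\mathbf x},\lambda)$. Averaging over $I$ and $S$, and then using (10) and the range of $\lambda$, we obtain
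$$\begin{aligned}\mathbb Ep(\bar{\mathbf x},3\lambda)&\le4\,\mathbb Ep_S(\bar{\mathbf x},\lambda)+C\Big(1+\frac{\Lambda^3W^2}{\lambda^2}\Big)\Big(\frac{\epsilon^2}{\lambda^2}+\frac1N\Big)\\&\le4\,\mathbb Ep_S(\bar{\mathbf x},\lambda)+C\Lambda^3\rho_*^2/\lambda^2.\end{aligned} \tag{11}$$

For $\lambda<C_1\rho_*$, use $p\le1$. Integrate this bound, (9) and (11) against $3^qq\lambda^{q-1}d\lambda$. Since $(r+\epsilon)/\rho_*\le\sqrt N$, the middle range costs at most one more logarithm. ∎

*Proof of Theorem 2.* Apply Lemma 6 with $q=1$ and $\varphi=B/(2L)$. In the smooth case, $\|\nabla B\|^2\le2\beta B$, so $\sqrt{2B/\beta}$ is 1-Lipschitz, as in Srebro et al. [2010]. We may therefore also apply the lemma to this function with $q=2$. The better of the two bounds is
$$\mathbb ER(\bar{\mathbf x})-R(\mathbf w^*)\le36\,\mathbb EB_S(\bar{\mathbf x})+C\Lambda^4\psi(\rho_*).$$
The same Lipschitz properties give $B(\bar{\mathbf w};Z)\le2B(\bar{\mathbf x};Z)+2\mu h^2L^2$. Finally, $\psi(\rho_*)\le9(\psi(\rho)+L\epsilon+\mu h^2L^2)$, and Lemma 3 completes the proof. ∎

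## D Matching Lower Bound and Learning Rate

### D.1 Proof of Theorem 3

It suffices to give one instance for each term. The first two are standard; compare Zhang et al. [2023].

**(a) Initialization.** Take the deterministic loss $\mathrm{hub}_{\kappa,L}(|w-D|)$ with $\kappa=\min\{1/(2s),L/D,\beta\}$. The iterates stay in $[0,D/2]$, so the excess risk is at least $\kappa D^2/8$.

**(b) Sampling error.** Take $f(w;\varsigma)=\mathrm{hub}_{1/s,3L/4}(|w|)-L\varsigma w/4$, with a uniform sign $\varsigma$ and a fixed order. The largest local magnitude obeys $M_{t+1}\le(1+1/T)M_t+\eta L/4$, so all iterates stay in the quadratic range. Thus $\bar w=\sum_Zc_Z\varsigma_Z$, with deterministic coefficients satisfying
$$\sum_Zc_Z=\frac{sL}{4T}\sum_{t=1}^T\big(1-(1-1/T)^t\big)\ge\frac{sL}{11}.$$
By Cauchy–Schwarz, the excess risk $\mathbb E\bar w^2/(2s)$ is at least $L^2s/(242N)$.

**(c) Movement within an epoch.** Let the loss be $Lw$, $-Lw$ or $\mathrm{hub}_{\beta,L}(|w|)$, each with probability $1/3$. By Assumption 2 and Chernoff's inequality, with probability at least $1/2$ every worker has at least $p=\lfloor n/4\rfloor$ examples of each linear kind.

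Begin each epoch with $p$ examples of one linear kind and then $p$ of the other. Use the remaining examples in a fixed order. The two choices of the first kind give two local rules. Their runs differ by a shift that is common to all workers and vanishes after these $2p$ steps. Their outputs differ by $2\eta Lp^2/n\ge hL/9$. One of the two rules therefore has expected excess risk at least $c\psi(hL)$, and $\psi(hL)=\mu h^2L^2$ under Assumption 1.

**(d) Overfitting.** If $\Gamma\ge C_0\Lambda^2$, use Theorem 1. Otherwise, Assumption 2 forces the smooth case. Then $\psi(\rho)\le\Gamma L^2s/N\le C_0\Lambda^2L^2s/N$, which is covered by (b). ∎

### D.2 Proof of Corollary 1

Instances (a) and (c) apply at every stepsize. They give constant excess risk if $s<1$ or $h>1$. We may therefore restrict to $1\le s\le E$, where Theorems 2–3 apply and $h=s/E$.

**Smooth Case.** Up to logarithms, the worst-case risk is
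$$\frac1s+\frac sN+\frac{s^2}{E^2}+\min\{\rho^2,\rho\},\qquad\rho^2=\frac{s^3}{E\max\{E,N\}} .$$
Balancing the decreasing term against each increasing term gives
$$s=\min\big\{N^{1/2},\,E^{2/3},\,(E\max\{E,N\})^{1/4}\big\}.$$

**Non-smooth Case.** Up to logarithms, the worst-case risk is
$$\frac1s+\frac sN+\frac sE+\frac s{\sqrt{\max\{E,N\}}},$$
and balancing gives $s=\min\{N^{1/2},E^{1/2},\max\{E,N\}^{1/4}\}$.

In both cases the minimum is of order $1/s$, which is the stated rate. ∎
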